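# The Width of Minimum Entropy Search in Learning Decomposable Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang, Wong and Cercone proved that, starting from any decomposable Markov network, links can be added so that the entropy falls until an I-map of the domain is reached. Their theorem does not limit the cliques formed on the way. We determine how large these cliques must be when the search may also delete links whose removal leaves the entropy unchanged.

Suppose a domain of $n$ variables has a chordal I-map of width $k$, and the initial network has width $w$. We show that $r$ rounds of addition and deletion reach this I-map within width $w+10k(n/k)^{1/r}$, with a strict decrease of entropy in every round until an I-map is met. Neither positivity nor faithfulness is assumed. The bound is optimal up to an absolute constant for all $r\ge1$ and $1\le w,k<n$. With unlimited rounds, the optimal width is exactly $w+k+1$ once $n\ge 2w+k+3$.

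The lower bounds hold for any amount of lookahead. For $k\ge3$, the trade-off between width and rounds persists when the initial network is the one that single-link search itself builds from the empty graph.

**Keywords:** Structure learning, decomposable Markov networks, entropy, local search, treewidth.

## 1 Introduction

A decomposable Markov network (DMN) represents a distribution by a chordal graph and a probability table for each clique. The *width* of the graph is the size of its largest clique minus one. The tables grow exponentially with the width. A learning procedure that moves from network to network meets this cost in its intermediate networks as well as in its output.

Xiang, Wong and Cercone [14] analyzed such procedures with entropy as the score. Their main theorem [14, Theorem 7] says that any DMN can be extended, by additions that strictly lower the entropy, to an independency map (I-map) of the domain. They point out that this I-map might be the complete graph.

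Later work added deletions to the search. Deshpande, Garofalakis and Jordan [8] showed how to carry out stepwise selection of DMNs efficiently. Chickering [5] proved that one phase of additions followed by one phase of deletions identifies a faithful Bayesian network in the large-sample limit. Variants of his method limit the number [7] or the order [6] of the score evaluations. Auvray and Wehenkel [1] proved that single-link additions and deletions lead to an inclusion-optimal DMN when the domain is faithful to an undirected graph. These theorems do not bound the width of the networks visited. Zhou and Chang [15] constructed improving paths among directed graphs of bounded degree, under faithfulness and degree assumptions, but bounded degree does not imply bounded width. Narasimhan and Bilmes [13] and Chechetka and Guestrin [4] learn networks of small width by dynamic programming, which does not produce a sequence of improving networks.

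A basic question about the search therefore remains. If the current network is narrow and the domain has a narrow I-map, can the search pass from one to the other through narrow networks without raising the entropy? If it can, how often must it switch between adding and deleting?

This paper answers both questions. Let $W_r(n,w,k)$ be the width needed in the worst case by the best search with $r$ rounds of addition and deletion. Here $n$ is the number of variables, $w$ bounds the width of the initial network, and $k$ bounds the width of some chordal I-map. We prove that

$$W_r(n,w,k)=\Theta\big(w+k\,(n/k)^{1/r}\big)\qquad(1\le w,k<n,\ r\ge1),$$

with absolute constants. For unlimited rounds we prove that

$$W_\infty(n,w,k)=w+k+1\qquad(w,k\ge1,\ n\ge2w+k+3).$$

The sequences in [14] have one round. They can require width $\Omega(n)$ and $\Omega(n^2)$ new links, even when both the initial network and the domain are forests. Logarithmically many rounds reduce the width to $w+O(k)$ and the number of link changes to $O((w+k)n\log n)$. As in [14, Theorem 7], we work with exact marginals and ask which sequences of networks exist.

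Two ingredients are familiar. Cutting a tree recursively into pieces with at most two boundary nodes is a standard way to balance tree decompositions (see [2]). The lower bound for $r=1$ rests on the known fact that a union of two forests can have linear treewidth. To our knowledge, the width bounds for monotone search, the lower bound for general $r$ and the exact value of $W_\infty$ are new.

Section 2 fixes the terminology, and Section 3 defines search in rounds. Section 4 constructs narrow searches. Section 5 proves the matching lower bounds. Section 6 treats search from the empty graph, and Section 7 discusses the scope of the results.

## 2 Background and Terminology

### 2.1 Chordal graphs

Graphs are drawn on a set $N$ of $n$ variables. We write $G\subseteq F$ if every link of $G$ is a link of $F$. A set is *complete* if its members are pairwise linked, and a *clique* is a maximal complete set. An ordering of $N$ is *perfect* for $G$ if the earlier neighbors of each variable form a complete set.

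A graph is chordal, meaning that it has no chordless cycle of length at least four, iff it has a perfect ordering. Such an ordering can be chosen to begin with any given complete set, listed in any order. The width is the largest number of earlier neighbors in a perfect ordering. See [12] for background. We also use two published results.

**(G1)** If $G\subseteq F$ are chordal, the links of $F$ missing from $G$ can be added one at a time so that every intermediate graph is chordal [9].

**(G2)** If $F$ is chordal and $Y\subseteq N$, there is a complete set $S$ such that each component of $F-S$ contains at most $|Y|/2$ members of $Y$ [11].

### 2.2 Networks and their entropy

A *model* is a distribution $P$ over $N$, where each variable has finitely many values. Entropy $H$ and mutual information $I$ are measured in bits and refer to $P$. A graph is an *I-map* if, whenever $Z$ separates $X$ from $Y$ in it, $X$ and $Y$ are independent given $Z$.

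Let $G$ be chordal, and let $E_v$ be the set of earlier neighbors of $v$ in a perfect ordering. The DMN with structure $G$ has the projected distribution $P_G=\prod_vP(v\mid E_v)$. This distribution does not depend on the ordering, and it agrees with $P$ on every complete set of $G$. Its entropy is

$$h(G)=\sum_{v\in N}H(v\mid E_v).\tag{1}$$

By [14, Section 3 and Theorem 2],

$$h(G)-H(N)=\mathrm{KL}(P\,\|\,P_G)\ge0,\tag{2}$$

with equality iff $G$ is an I-map. The following standard lemma describes how $h$ responds to a change of links.

**Lemma 1**

1. *Let $G$ be chordal with a link $uv$, and let $G-uv$ be chordal. Let $Z$ be the set of common neighbors of $u$ and $v$. Then $Z\cup\{u,v\}$ is complete in $G$, and $h(G-uv)-h(G)=I(u;v\mid Z)$.*
2. *If $G\subseteq F$ are chordal, then $h(F)\le h(G)$, with equality iff $P_F=P_G$.*

Proof:

Two unlinked members of $Z$ would form a chordless cycle with $u$ and $v$ in $G-uv$. Hence $Z\cup\{u,v\}$ is complete. Take a perfect ordering of $G$ that begins with $Z,u,v$. No later variable is linked to both $u$ and $v$, so the ordering is also perfect for $G-uv$. Only the term of $v$ in (1) changes, and it increases by $I(u;v\mid Z)$.

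For statement 2, $P_F$ agrees with $P$ on the complete sets of $G$, so its projection on $G$ is $P_G$. Applying (2) to the model $P_F$ gives $h(G)-h(F)=\mathrm{KL}(P_F\,\|\,P_G)$. □

## 3 The Rationale of Search in Rounds

By Lemma 1, adding a link never raises the entropy. Deleting a link is harmless exactly when it expresses a true conditional independence. These are the only deletions that a consistent independence test accepts in the large-sample limit. We group the moves as follows.

**Definition 2** *A `descent` with $r$ rounds is a sequence of chordal graphs*

$$G_0\subseteq F_1\supseteq G_1\subseteq F_2\supseteq\cdots\subseteq F_r\supseteq G_r$$

*such that $h(G_i)=h(F_i)$ for $i=1,\dots,r$. Its `width` is the largest width of its members.*

By (G1) and Lemma 1, a descent can be refined into single-link moves, without increasing its width, so that the entropy never rises. Each deleted link $uv$ then satisfies $I(u;v\mid Z)=0$, where $Z$ is the current set of common neighbors. Conversely, any sequence of such moves can be grouped into rounds.

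The definition places no limit on lookahead or computation. Moves that leave the entropy unchanged have to be allowed, because in a pseudo-independent model no single link may lower it [14, Theorem 12].

Formally, $W_r(n,w,k)$ is the least $W$ with the following property. For every model on $n$ variables that has a chordal I-map of width at most $k$, and every chordal $G$ of width at most $w$, some descent with at most $r$ rounds and width at most $W$ leads from $G$ to an I-map. Dropping the limit on rounds defines $W_\infty(n,w,k)$.

## 4 The Narrow Minimum Entropy Search

Throughout this section, $P$ is an arbitrary model, $G^*$ is a chordal I-map of width at most $k$, and $G$ is a chordal graph of width at most $w$, where $1\le k<n$.

We first outline the argument. Lemma 3 describes a family of networks that combine $G$ with $G^*$. Each member is specified by a partition and a set of variables. Its entropy depends only on the set, so the partition can be refined to reduce the width at no cost. Theorem 4 uses this to obtain width $w+k+1$. Lemma 5 shows how to force a strict decrease of entropy. Theorem 6 combines the two lemmas to trade width against rounds.

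### 4.1 A family of networks with equal entropy

Fix a perfect ordering $v_1,\dots,v_n$ of $G^*$. Let $\pi(v)$ be the set of earlier neighbors of $v$, and call $B_v=\{v\}\cup\pi(v)$ the *bag* of $v$. Define a tree $T$ on $N$ with root $v_1$. The parent of $v\ne v_1$ is the last member of $\pi(v)$, or $v_1$ if $\pi(v)$ is empty.

Since $\pi(v)$ is complete, it is contained in the bag of the parent of $v$. It is therefore the intersection of the two bags. This has the following consequences, where a node counts as its own descendant.

**(T1)** The nodes whose bags contain $v$ form a subtree of $T$ with top node $v$.

**(T2)** The set $\pi(x)$ separates, in $G^*$, the descendants of $x$ from all remaining variables.

For (T1), if $v\in B_x$ and $v\ne x$, then $v$ is also in the bag of the parent of $x$. For (T2), take a link $uv$ with $u\in\pi(v)$. By (T1), $u$ is an ancestor of $v$. If exactly one end is a descendant of $x$, that end is $v$, and (T1) gives $u\in\pi(x)$.

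For a subtree $K$ with top node $x$, write $\pi(K)=\pi(x)$. By (T1), the union of the bags of $K$ is

$$V(K)=K\cup\pi(K).$$

A *frame* is a pair $(\mathcal P,U)$, where $\mathcal P$ is a partition of $T$ into subtrees and $U\subseteq N$ contains $\pi(K)$ for every $K\in\mathcal P$. Its graph $G(\mathcal P,U)$ links distinct variables $u$ and $v$ iff both of the following hold:

- some $K\in\mathcal P$ has $u,v\in V(K)$;
- $u\in U$, or $v\in U$, or $uv$ is a link of $G$.

**Lemma 3** *For every frame $(\mathcal P,U)$, the graph $G(\mathcal P,U)$ is chordal, and its width is at most*

$$\max_{K\in\mathcal P}\ \min\{\,w+|U\cap V(K)|,\ |V(K)|-1\,\}.$$

*Two frames with the same set $U$ have graphs of equal entropy.*

Proof:

Order the parts by the positions of their top nodes in $v_1,\dots,v_n$. List the members of $U$ first, part by part. Then list $N\setminus U$ according to a fixed perfect ordering of $G$. Consider a variable $v$ in a part $K$ with top node $x$, and let $E_v$ be its set of earlier neighbors in $G(\mathcal P,U)$.

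Suppose first that $v\in U$. All of $\pi(K)$ precedes $v$. Descendants of $x$ lie in $K$ or in later parts, so no earlier variable outside $K$ is a descendant of $x$. By (T2), $\pi(K)$ separates $v$ in $G^*$ from all earlier variables outside $V(K)$.

We claim that $E_v$ consists of the earlier members of $V(K)$. These members lie in $U$, so they are linked to $v$ and to each other. Conversely, suppose $u$ precedes $v$ and $u,v\in V(K')$ for some $K'\ne K$. Then $v\in\pi(K')$, so $K'$ comes after $K$. Thus $u\notin K'$, and so $u\in\pi(K')$. Hence $uv$ is a link of $G^*$, and the separation just noted forces $u\in V(K)$. This proves the claim.

Since $G^*$ is an I-map and $\pi(K)\subseteq E_v$, we obtain

$$H(v\mid E_v)=H(v\mid\text{all earlier variables}).$$

These terms sum to $H(U)$ over $v\in U$.

Now suppose that $v\notin U$. Let $A_v$ consist of $U$ and the earlier $G$-neighbors of $v$. A variable outside $U$ belongs to $V(K')$ for exactly one part $K'$. Therefore $E_v=A_v\cap V(K)$, and this set is complete in $G(\mathcal P,U)$.

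Every link of $G^*$ lies in a bag. Hence every $G^*$-neighbor of a member of $V(K)\setminus U$ lies in $V(K)$. It follows that $U\cap V(K)$ separates $v$ from $N\setminus V(K)$ in $G^*$, and so $H(v\mid E_v)=H(v\mid A_v)$.

Our ordering is thus perfect, and the two descriptions of $E_v$ give the width bound. By (1),

$$h\big(G(\mathcal P,U)\big)=H(U)+\sum_{v\notin U}H(v\mid A_v),$$

which does not depend on $\mathcal P$. □

### 4.2 Construction of a narrow descent

We generate frames by marking nodes of $T$. For a set $X$ of marked nodes, let $U_X=\bigcup_{x\in X}B_x$. Let $\mathcal P_X$ consist of the singletons of $X$ and the components of $T-X$. The top node of each component is the root or has a marked parent, so $(\mathcal P_X,U_X)$ is a frame.

For $X=\emptyset$ the graph of this frame is $G$, and for $X=N$ it is $G^*$. If $X\subseteq X'$, then

$$G(\mathcal P_X,U_X)\ \subseteq\ G(\mathcal P_X,U_{X'})\ \supseteq\ G(\mathcal P_{X'},U_{X'}).\tag{3}$$

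The last two graphs have equal entropy by Lemma 3, so (3) is a round of a descent. Singleton parts contribute at most $k$ to the width bound.

The next theorem marks one node per round.

**Theorem 4** *There is a descent from $G$ to $G^*$ with $n$ rounds and width at most $w+k+1$.*

Proof:

Apply (3) to the sets $X_i=\{v_1,\dots,v_i\}$, $i=0,\dots,n$. Note that $U_{X_i}=X_i$. For a component $K$ of $T-X_{i-1}$, we have $X_i\cap V(K)\subseteq\pi(K)\cup\{v_i\}$. This set has at most $k+1$ members, and Lemma 3 gives the bound. □

To use fewer rounds, we mark many nodes at once. One additional mark will guarantee strict progress. The reason is a maximum entropy argument, similar in spirit to the local independence tests of [4].

**Lemma 5** *If a chordal graph $G'$ is not an I-map, there is a node $x$ such that $h(F)<h(G')$ for every chordal $F\supseteq G'$ in which $B_x$ is complete.*

Proof:

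Suppose $P_{G'}$ agreed with $P$ on every bag. Apply the chain rule to $P_{G'}$ in the order $v_1,\dots,v_n$, and drop the conditioning variables outside each bag. This gives

$$h(G')\le\sum_xH(x\mid\pi(x))=h(G^*)=H(N),$$

contrary to (2). So the two distributions differ on some $B_x$. If $B_x$ is complete in $F$, then $P_F$ agrees with $P$ there. Thus $P_F\ne P_{G'}$, and Lemma 1 applies. □

We can now state the main upper bound.

**Theorem 6** *For every $r\ge1$, there is a descent $G=G_0,\dots,G_r=G^*$ with $r$ rounds and width at most*

$$w+10k\,(n/k)^{1/r},$$

*in which $h(G_i)<h(G_{i-1})$ whenever $G_{i-1}$ is not an I-map.*

Proof:

Put $\tau=(n/k)^{1/r}>1$. We use rounds of the form (3), and maintain the property that each component of $T-X$ has at most two marked neighbors in $T$.

Marking a node creates at most one component with three marked neighbors. The paths between these three neighbors meet at a node of that component, and marking this node restores the property. Thus each chosen mark needs at most one further mark, within the same original component.

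A tree with $s$ nodes can be cut into pieces of at most $s/\tau$ nodes by marking fewer than $\tau$ nodes. To do so, repeatedly mark a lowest node whose remaining subtree has more than $s/\tau$ nodes, and set that subtree aside.

In each of the first $r-1$ rounds, cut every component of $T-X$ in this way. If the current graph is not an I-map, also mark the node given by Lemma 5. Restore the two-neighbor property after each mark, and let $X'$ be the resulting set.

Each component $K$ of $T-X$ receives at most $2(\tau+1)$ marks. By (T1), a member of $U_{X'}\cap V(K)$ lies either in one of these newly marked bags, or in the intersection of the two bags at a tree edge leaving $K$. There are at most two such edges, and each intersection has at most $k$ members. Therefore

$$|U_{X'}\cap V(K)|\le2(\tau+1)(k+1)+2k\le10k\tau.$$

By Lemma 3, these rounds have the stated width.

After $r-1$ rounds, each component has at most $n/\tau^{r-1}=k\tau$ nodes. In the last round, mark all nodes. Since $|V(K)|\le k\tau+k$, Lemma 3 again gives the bound.

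In any round that begins at a graph other than an I-map, the node of Lemma 5 is marked. Its bag is complete in the middle graph of (3), so the entropy strictly decreases. □

Taking logarithmically many rounds makes the search both narrow and short.

**Corollary 7** *The graph $G$ can be changed into $G^*$ by $O((w+k)n\log n)$ single-link moves, through chordal graphs of width at most $w+20k$, without any increase of entropy.*

Proof:

Take $r=\lceil\log_2(n/k)\rceil$ in Theorem 6. A chordal graph of width $W$ has at most $Wn$ links, so each round refines into at most $2(w+20k)n$ moves. □

### 4.3 Bayesian networks

The construction carries over to directed networks. The entropy of a directed acyclic graph (DAG) is $\sum_vH(v\mid\mathrm{pa}(v))$, where $\mathrm{pa}(v)$ is the parent set of $v$. Its *treewidth* is the least width of a chordal graph containing its moral graph. An arc $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$.

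**Corollary 8** *Let $A$ and $A^*$ be DAGs of treewidth at most $w$ and $k$, respectively, and let $P$ factorize according to $A^*$. Then arc additions, arc deletions and reversals of covered arcs lead from $A$ to $A^*$ through DAGs of treewidth at most $w+k+1$, without any increase of entropy.*

Proof:

We use Chickering's theorem [5, Theorem 4]. If a DAG implies every independence implied by a DAG $B$, then additions and covered reversals turn it into $B$, and each intermediate DAG also implies every independence of $B$. In particular, each intermediate moral graph is contained in that of $B$.

Choose chordal graphs $G$ and $G^*$ of widths at most $w$ and $k$ containing the two moral graphs. Then $G^*$ is an I-map. Take the descent of Theorem 4, and orient each member by a perfect ordering. This preserves its independences and makes it its own moral graph. Put $A$ at the beginning and $A^*$ at the end.

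Consecutive members have nested sets of independences. Apply Chickering's theorem to each pair, running it backwards for the deletion phases and for the final step to $A^*$. Additions do not raise the entropy, and covered reversals preserve it. Each sequence run backwards has equal entropies at its two ends, so its entropy is constant. □

## 5 When Must the Cliques Grow?

Theorem 10 shows that Theorem 4 cannot be improved by even one variable. Lemmas 11 and 12 prepare for Theorem 13, which shows that Theorem 6 is optimal up to a constant factor. Both theorems use models that are faithful to a given graph. The existence of such models is well known (see [10]), and we include a short proof for binary variables.

**Lemma 9** *Every graph $G^*$ is an I-map of a strictly positive binary model in which $I(u;v\mid Z)=0$ only if $Z$ separates $u$ from $v$ in $G^*$. Every I-map of this model contains $G^*$.*

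Proof:

Let $P(x)\propto\exp\big(\sum_{uv\in G^*}J_{uv}x_ux_v\big)$ on $\{-1,1\}^N$. Then $G^*$ is an I-map for every $J$.

Suppose a path joins $u$ to $v$ and avoids $Z$. The covariance of $x_u$ and $x_v$, given that all variables of $Z$ equal $1$, is a real analytic function of $J$. When the couplings off the path vanish, it equals the product of $\tanh J_e$ along the path. Its zero set therefore has measure zero. Choose $J$ outside the finitely many such zero sets.

If an I-map lacks the link $uv$, then $I(u;v\mid N\setminus\{u,v\})=0$, so $G^*$ lacks it too. □

### 5.1 Search with unlimited rounds

In the following example, the first possible change among the main variables creates a complete set that cannot be dismantled within width $w+k$.

**Theorem 10** *Let $w,k\ge1$ and $n\ge2w+k+3$. There are a strictly positive binary model with a chordal I-map of width $k$, and a chordal graph $G$ of width $w$, such that every descent from $G$ to an I-map has width at least $w+k+1$.*

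Proof:

Let $R$ be the tree with two linked centers $p,q$, leaves $p_1,\dots,p_{w+1}$ at $p$, and leaves $q_1,\dots,q_{w+1}$ at $q$. Form $G^*$ by adding a complete set $C$ of $k-1$ variables, each linked to all of $R$. Any remaining variables are isolated. Then $G^*$ is chordal of width $k$. Use the model of Lemma 9.

Arrange the variables of $R$ in the row

$$p,\ q_1,\dots,q_{w+1},\ p_1,\dots,p_{w+1},\ q.$$

Let $G$ link exactly those pairs whose positions differ by at most $w$. It is chordal of width $w$. A *window* is a set of $w+2$ consecutive variables. No member of a window lies on the path in $R$ between two other members. Indeed, leaves are never interior to a path, and the only window containing a given center otherwise consists of leaves of the other center.

Suppose a descent of width at most $w+k$ reaches an I-map. This I-map contains $G^*$ and has the same entropy, so we may assume that the descent ends at $G^*$. Refine it into single-link moves. When a link between $u,v\in R$ is deleted, their common neighbors must include $C$ and an interior node of the path from $u$ to $v$ in $R$.

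Consider the first move that changes a link between variables of $R$. Such a move exists, because $pq$ is not in $G$.

This move is not a deletion. Otherwise, by Lemma 1, the two ends and their common neighbors in $R$ would form a complete set of $G$. That set lies in a window, so it cannot contain the required interior node.

The move therefore adds a link between positions $i$ and $j$, where $j-i\ge w+1$. Suppose $j-i\ge w+2$. The common neighbors in the row then occupy at most $w-1$ consecutive positions, which a link of $G$ can step over. A shortest path in the row that joins the two ends and avoids their common neighbors has at least three links. With the new link it forms a chordless cycle, which is impossible. Hence $j-i=w+1$, and the move makes a window $Q$ complete.

Since $R$ has no triangle, some link $uv$ inside $Q$ is deleted later. At the first such deletion, the common neighbors include $Q\setminus\{u,v\}$, the set $C$, and a variable of $R$ outside $Q$. By Lemma 1, the graph then has a complete set of

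$$(w+2)+(k-1)+1=w+k+2$$

variables. This is a contradiction. □

### 5.2 Search with few rounds

We next build a domain with $r$ levels. The initial graph contains long paths of superfluous links. We show that a narrow round always leaves some subpaths of the next level unrepaired.

There are absolute constants $\Delta\ge12$ and $D_0$ with the following property. For every even $D\ge D_0$, some $\Delta$-regular loopless multigraph $\Gamma$ on $\{1,\dots,D\}$ has at least $12|A|$ edges leaving each set $A$ with $|A|\le D/2$. To obtain $\Gamma$, take a cubic graph whose edge expansion is at least a positive absolute constant [3], and repeat each edge a constant number of times.

Put $\varepsilon=1/(2\Delta)$ and $L=\Delta D$. Write the edges of $\Gamma$ one after another, each as its two ends, to form a word $\omega_1\cdots\omega_L$. Each letter occurs $\Delta$ times. Put $b=\lfloor(k+1)/2\rfloor$, so that $k/2\le b\le k$.

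*Blocks and layers.* Take the complete $D$-ary tree of depth $r$. Each node $a$ has a *block* of $b$ variables $y_a^1,\dots,y_a^b$. A *layer link* joins $y_a^i$ to $y_{a'}^i$ when $a$ and $a'$ are adjacent. The $i$th *layer below $a$* consists of the variables $y_{a'}^i$ for all descendants $a'$ of $a$, including $a$.

*Strands.* A *strand at a leaf* $a$ consists of two new variables joined by a link, and $a$ is their *home*. A *strand at an inner node* $a$ is a path formed by linking $L$ disjoint *substrands* end to end. The $j$th substrand is a strand at child number $\omega_j$ of $a$. We create $b$ disjoint strands at the root.

*The two graphs.* The initial graph $G$ consists of the layer links and the strand links, so it is a forest. The graph $G^*$ links all pairs within a block and all pairs in adjacent blocks. It also links each strand variable to the whole block of its home. Listing the blocks from the root down, and the strand variables last, shows that $G^*$ is chordal of width at most $2b-1\le k$.

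The construction uses at most $2bL^r+2bD^r\le4bL^r$ variables. Any further variables are isolated in both graphs.

A strand at $a$ is *anchored* in a graph if it has a neighbor in each of the $b$ layers below $a$. Otherwise it is *loose*. The next lemma says that a narrow graph cannot anchor nearly all substrands at once.

**Lemma 11** *Let $F$ be a chordal graph whose cliques have at most $\varepsilon bD$ variables. Suppose $F$ contains all layer links and all links of $b$ given strands at an inner node $a$. Then more than $\varepsilon D$ children of $a$ each have at least $b$ substrands of these strands that are loose in $F$.*

Proof:

The given strands have $b\Delta D$ substrands, $b\Delta$ at each child. Choose one variable from each. By (G2), there is a set $S$ with $|S|\le\varepsilon bD$ such that each component of $F-S$ contains at most $b\Delta D/2$ chosen variables.

The *territory* of a child consists of the layers below it and its $b\Delta$ substrands. Territories are disjoint, so at most $\varepsilon D$ of them contain $b$ or more members of $S$. Call a child *ordinary* if its territory contains fewer than $b$ members of $S$ and fewer than $b$ loose substrands. If the lemma fails, at most $2\varepsilon D=D/\Delta$ children are not ordinary.

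Call a substrand *good* if it is anchored and avoids $S$. An ordinary child has fewer than $2b$ substrands that are not good. It also has a layer that avoids $S$. This layer is connected, and every good substrand at the child is connected and has a neighbor in it. All these substrands therefore lie in one component of $F-S$, which we call the *color* of the child.

If $m$ ordinary children have the same color, then $m(\Delta-2)b\le b\Delta D/2$. Since $\Delta\ge12$, we get $m\le0.6D$. Hence some union $A$ of color classes satisfies $0.3D\le|A|\le0.6D$. To find it, take one class of size at least $0.3D$ if there is one, and otherwise add classes until that size is reached.

At least $3.6D$ edges of $\Gamma$ leave $A$. At most $D$ of them meet a child that is not ordinary. Thus at least $2.6D$ edges join ordinary children of different colors.

In each of the $b$ strands, each such edge corresponds to a pair of consecutive substrands. The two are linked, so they cannot both be good. These pairs are disjoint. The ordinary children therefore have at least $2.6bD$ substrands that are not good, whereas they have fewer than $2bD$. This is a contradiction. □

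To iterate Lemma 11, we need loose strands to survive the deletion phase. Two conditions on the model ensure this. In both, $Z$ ranges over the subsets of $N\setminus\{u,v\}$.

**(S1)** For every layer link $uv$, $I(u;v\mid Z)>0$.

**(S2)** For every strand link $uv$, $I(u;v\mid Z)>0$ unless $Z$ contains a whole block on the tree path between the homes of $u$ and $v$, ends included.

**Lemma 12** *Suppose the model satisfies S1 and S2. Consider a descent from $G$ with at most $r$ rounds, in which every clique has at most $\varepsilon bD$ variables. Then at least $b(\varepsilon D)^r$ strands at leaves are loose in its last graph.*

Proof:

Pad the descent to $r$ rounds by repeating its last graph, and refine it into single-link moves. By S1, no layer link is ever deleted.

We prove by induction that at least $(\varepsilon D)^i$ nodes of depth $i$ each have $b$ strands whose links all lie in $G_i$, and which for $i\ge1$ are loose in $G_i$. For $i=0$, the root qualifies.

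Assume the claim for $i-1$. Since $F_i\supseteq G_{i-1}$, Lemma 11 applies in $F_i$ at every qualifying node. It gives at least $(\varepsilon D)^i$ nodes of depth $i$, each with $b$ strands that are contained in $F_i$ and loose there.

Let $uv$ be a link of such a strand, at node $a$. The path between the homes of $u$ and $v$ lies in the subtree of $a$. If $uv$ were deleted in round $i$, then by S2 the variable $u$ would be linked in $F_i$ to a whole block of this subtree. The strand would be anchored in $F_i$, a contradiction. So the strand is contained in $G_i$. It is still loose, because $G_i\subseteq F_i$. □

It remains to choose $D$ and a model.

**Theorem 13** *There is an absolute constant $c>0$ with the following property. For all $1\le k<n$ and $r\ge1$, there are a strictly positive binary model on $n$ variables with a chordal I-map of width at most $k$, and a forest $G$, such that every descent from $G$ to an I-map with at most $r$ rounds has width at least $ck(n/k)^{1/r}$.*

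Proof:

Put $\tau=(n/k)^{1/r}$ and $\tau_0=8\Delta\max\{2,D_0\}$. Let $c=\min\{1/\tau_0,\ 1/(64\Delta^2)\}$.

If $\tau<\tau_0$, apply Lemma 9 to a complete graph on $k+1$ variables together with isolated variables, and start from the empty graph. Every chordal I-map has width at least $k\ge ck\tau$.

If $\tau\ge\tau_0$, let $D$ be the largest even integer not exceeding $\tau/(4\Delta)$. Then $D\ge\tau/(8\Delta)\ge D_0$. Also $4bL^r\le4k(\tau/4)^r\le n$, so the construction fits into $n$ variables.

Use the model of Lemma 9 for its graph $G^*$. Condition S1 holds because layer links belong to $G^*$. For S2, suppose $Z$ contains no whole block on the path between the two homes. Choosing a variable outside $Z$ from each of these blocks gives a path from $u$ to $v$ in $G^*-Z$, so $I(u;v\mid Z)>0$.

Every I-map contains $G^*$, and so anchors every strand at a leaf. By Lemma 12, the descent has a clique with more than

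$$\varepsilon bD\ \ge\ \frac{k\tau}{32\Delta^2}\tag{4}$$

variables. Its width is at least one, and hence at least half of its largest clique size. This is at least $ck\tau$. □

The upper and lower bounds together give the characterization announced in Section 1.

**Corollary 14** *With $c$ as in Theorem 13, for all $1\le w,k<n$ and $r\ge1$,*

$$\frac c2\Big(w+k(n/k)^{1/r}\Big)\ \le\ W_r(n,w,k)\ \le\ w+10k(n/k)^{1/r}.$$

*If also $n\ge2w+k+3$, then $W_\infty(n,w,k)=w+k+1$.*

Proof:

The initial graph may have width $w$, so $W_r\ge w$. Average this with Theorem 13 to get the lower bound. Theorem 6 gives the upper bound. The last statement follows from Theorems 4 and 10. □

## 6 Does Starting from the Empty Graph Help?

The learning algorithm of [14] begins with the empty graph and exhausts single-link additions before it looks further ahead. One might hope that it never meets a network like the forest of Section 5.2. The next theorem shows that it can be forced to build exactly that forest. The model uses parity constraints, as do the pseudo-independent models of [14] and ordinary secret sharing.

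By a *single-link search* we mean any procedure that adds one link at a time, keeps the graph chordal, strictly lowers the entropy at each step, and halts when no such step exists.

**Theorem 15** *Let $c$ be as in Theorem 13. Let $k\ge3$, $r\ge1$ and $(n/k)^{1/r}\ge1/c$. There are a model on $n$ variables with a chordal I-map of width at most $k$, and a forest $G$, with the following properties.*

1. *Every single-link search from the empty graph halts at $G$.*
2. *Every descent from $G$ with at most $r$ rounds and width less than $ck(n/k)^{1/r}$ ends at a graph $G'$ with $\mathrm{KL}(P\,\|\,P_{G'})\ge c^rn$.*

Proof:

Use $\tau$, $D$, $G$ and $G^*$ from the second case in the proof of Theorem 13. Note that $b\ge2$.

For each link $e$ of $G$, define a model $P_e$ as follows. Both ends of $e$ hold the same fair bit $\beta_e$. If $e$ is a strand link, each block on the path between the two homes also holds $b$ *shares*, one bit per variable. The shares are uniform subject to having sum $\beta_e$ modulo two, independently for different blocks given $\beta_e$. All other variables are constant in $P_e$.

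Let $P$ combine these models independently, so that each variable is the tuple of the bits it holds. Each $P_e$ is uniform on the solutions of linear equations supported on complete sets of $G^*$. For a strand link, these equations say that adjacent blocks on the path have equal sums, and that each end of $e$ holds the sum of its home block. Hence $P$ factorizes over $G^*$, which is therefore an I-map.

All entropies and conditional mutual informations of $P$ are sums of those of the $P_e$. Each summand is a nonnegative integer, because $P_e$ is uniform on a binary vector space. The bit $\beta_e$ is independent of any set of variables that excludes the ends of $e$ and contains no whole block of its shares. This proves S1 and S2.

For statement 1, suppose the current graph is a subgraph of $G$. Adding a missing link of $G$ keeps it a forest and lowers the entropy by at least one bit. By Lemma 1, adding any other admissible link $uv$ lowers the entropy by $I(u;v\mid Z)$, where $Z$ contains at most one variable. We check that this quantity vanishes in each $P_e$.

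- If $Z$ is empty, then $u$ and $v$ are independent in $P_e$. This is because they are not the two ends of $e$, and $b\ge2$.
- If $Z=\{x\}$, then $u,x,v$ lie in one component of $G$, which is a layer or a root strand. If they lie in a layer and $e$ is a strand link, they hold at most one share per block and are mutually independent. In all other cases, $u$ or $v$ is constant in $P_e$.

Thus only links of $G$ are added, and the search continues until it has added them all.

For statement 2, the width assumption and (4) show that every clique has at most $\varepsilon bD$ variables. By Lemma 12, the number of loose strands at leaves in $G'$ is at least

$$b(\varepsilon D)^r\ \ge\ \frac k2\Big(\frac{\tau}{16\Delta^2}\Big)^r\ \ge\ c^rn.$$

Let $e$ be the link of one such strand. Some variable $y$ in its home block is linked to neither end of $e$. In $P_e$, the share of $y$ is a fair bit independent of the neighbors of $y$, yet it is determined by all the other variables together. So $G'$ is not an I-map of $P_e$. By (2) and integrality, $P_e$ contributes at least one bit to $h(G')-H(N)$. The contributions of all links are nonnegative and add up, which proves the statement. □

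With $k=3$ and $r=1$, Theorem 15 addresses the concern in [14] that superfluous links may drive the search towards a trivial I-map. The domain has an I-map of width three. Yet after the single-link phase, any procedure that only adds links must either form a clique of $\Omega(n)$ variables or remain $\Omega(n)$ bits from the domain.

## 7 Discussion

We have determined the width that minimum entropy search needs. Additions alone may require cliques of linear size. With $r$ rounds the optimal width has order $w+k(n/k)^{1/r}$. For fixed $w$ and $k$, it follows that $\Theta(\log n)$ rounds are necessary and sufficient for bounded width. With unlimited rounds, an allowance of $k+1$ above the initial width always suffices, and an allowance of $k$ may not.

These results concern the routes available to a search. The descents in Section 4 are constructed from a known I-map, and we do not claim that a greedy rule will find them. Deletions are required to be lossless, so exchanges that give back part of an earlier gain are outside the lower bounds. The models of Theorems 10 and 13 are binary and strictly positive, while the model of Theorem 15 has zero probabilities and large sets of values.

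We leave two questions open. The first is the least number of single-link moves in a descent of bounded width, for which Corollary 7 gives $O(n\log n)$. The second is whether, in a faithful domain, a descent of width $O(w+k)$ can always be chosen so that every single addition strictly lowers the entropy.
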